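# Exact quaternion matrix completion from one real sample per pixel

Claude

*Autonomous unpublished manuscript*

**Summary**

In this paper, we study when the channels of a low-rank quaternion matrix can restore one another. Each pixel is observed only through a prescribed real subspace of the quaternions, possibly a single color. The array of these subspaces, called a mosaic, is deterministic and arbitrary. We attach to it a block matrix of averaged rotations and show that the spectral gap $g$ of this matrix governs recovery. When $g>0$, nuclear norm minimization exactly recovers a randomly oriented $n\times n$ matrix of rank up to order $g^4\rho n/\log^6 n$. This holds even if only a random fraction $\rho$ of the pixels is read and a quarter of those are corrupted. When $g=0$, no method recovers even rank one. The gap vanishes precisely when a rescaling of rows and columns moves the mosaic into the complex numbers. We also give a mosaic on which quaternion completion is exact, although the channel-wise, unfolding, and Tucker low-rank models do not determine the image.

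**KEYWORDS**

color images, convex optimization, demosaicing, low rank, quaternion, spectral gap

## 1 | INTRODUCTION

An incoherent low-rank matrix can be recovered by convex programming from a random subset of its entries, even when some of them are grossly corrupted.[1–4] A color image has several values at each pixel. One can complete each channel separately, complete an unfolding of the channels, or complete a third-order tensor.[5]

Another choice is to store each pixel in a quaternion. In the work of Jia et al.,[6] exact recovery was established for robust quaternion matrix completion (QMC), and their experiments favored QMC over these three real models. Later work treated nonlocal patches[7] and error bounds for pure quaternion matrices.[8] The motivation for the quaternion model is that it couples the channels. In these results, however, a pixel is kept or lost as a whole. Every channel has the same samples and real rank at most four times the quaternion rank, so the bounds have the same order as those for separate channels.

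The coupling becomes essential when different pixels carry different channels, as in a camera sensor. Quaternion algorithms have been proposed for such data,[9] but we know of no exact recovery theorem for them. The sampling pattern is deterministic, and a channel may be absent from entire rows and columns. Deterministic patterns have been studied for real matrices by spectral[10,11] and algebraic[12] methods. Those results need a connected observation graph, and the graph of one channel of a periodic mosaic is often disconnected.

The main contribution of this paper is a criterion for recovery from an arbitrary mosaic. Our results differ from those in the work of Jia et al.[6] in three respects: (i) one real number per pixel suffices, at a rank that is optimal up to logarithmic factors when the gap is bounded below; (ii) for periodic mosaics the criterion is necessary and sufficient, and when it fails, all algorithms fail; (iii) we prove a separation between the quaternion model and the three real models. The matrix is assumed to be randomly oriented relative to the mosaic. Section 3 shows why incoherence alone is not enough.

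Several ideas come from earlier work. Our gap is that of a connection Laplacian.[13,14] Lemma 1 rests on the classical correspondence between quaternions and rotations,[15] and it resembles the splitting of a mosaic image into luminance and modulated chrominance.[16] We use the sign symmetrization of Candès et al.[3] and track row norms as in the work of Chen.[4] The dual certificate follows the golfing scheme of Gross,[2] with one substantial change. A fixed mosaic supplies no fresh randomness, so each step instead moves the residual to new rows and columns of the unknown matrix.

The paper is organized as follows. Section 2 introduces mosaics and their gap. Section 3 states the main results and gives the key steps of the proof, with details in the Appendix. Section 4 contains examples and the comparison with real models. Section 5 concludes.

## 2 | PRELIMINARIES OF QUATERNION MOSAICS

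Let $\mathbb Q$ denote the quaternions, with $e_1=\mathbf i$, $e_2=\mathbf j$, $e_3=\mathbf k$, and conjugation $x\mapsto x^*$. We use the real inner products $\langle x,y\rangle=\mathrm{Re}(x^*y)$ and $\langle A,B\rangle=\mathrm{Re}\,\mathrm{Tr}(A^*B)$. Pure quaternions are identified with $\mathbb R^3$. For the rank and singular value decomposition, see the work of Zhang.[17]

The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The sum and the maximum of the moduli of the entries are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The $i$th row of $A$ is $a_i$, with Euclidean norm $|a_i|$.

**Definition 1.** A *mosaic* is an $n\times n$ array $F=(F_{ij})$ of nonzero real subspaces of $\mathbb Q$. The operator $\mathcal P_F$ projects entry $(i,j)$ of a matrix orthogonally onto $F_{ij}$. The mosaic is *commutative* if there are unit quaternions $x_i,y_j$ such that $x_iF_{ij}y_j\subseteq\mathbb R+\mathbb R\mathbf i$ for all $i,j$.

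For example, $F_{ij}=\mathbb R\mathbf i$ records only the red value, and $F_{ij}=\mathbb Q$ records the whole pixel.

**Definition 2.** For a unit quaternion $f$, let $O(f)$ be the $3\times3$ matrix of the rotation $x\mapsto fxf^*$. Let $R_{ij}=[R_{ij}^{\alpha\beta}]$ be the average of $O(f)$ over an orthonormal basis of $F_{ij}$, and let $R=[R_{ij}]\in\mathbb R^{3n\times3n}$. The *gap* of $F$ is
$$g=1-\|R\|/n.$$

The average does not depend on the basis, because $O(f)$ is quadratic in $f$. Since $\|R_{ij}\|\le1$, we have $0\le g\le1$.

Let $\Phi$ be $\mathcal P_F$ followed by multiplication of entry $(i,j)$ by $4/\dim F_{ij}$. Put $d_{ij}^\beta=\sum_\alpha R_{ij}^{\alpha\beta}e_\alpha$. This is a pure quaternion of modulus at most one.

**Lemma 1.** *For every $Z\in\mathbb Q^{n\times n}$,*
$$\Phi(Z)=Z+\mathcal A(Z),\qquad \mathcal A(Z)_{ij}=\sum_{\beta=1}^3 d_{ij}^\beta Z_{ij}e_\beta^*. \tag{1}$$

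We call $\mathcal A(Z)$ the *alias* of $Z$.

**Lemma 2.** *There are pure unit quaternions $p_i,q_j$ such that the average of $|p_i-fq_jf^*|^2$, over $(i,j)$ and over $f$ in an orthonormal basis of $F_{ij}$, is at most $18g$. Moreover, $g=0$ if and only if $F$ is commutative.*

Both lemmas are proved in Appendix A.1. Conjugate transposition turns $F$ into a mosaic with matrix $R^T$. Every statement about columns therefore has a counterpart for rows.

## 3 | ROBUST QMC FROM A MOSAIC

Let $n\ge2$, and let $L=U\Sigma V^*$ have rank $r\ge1$, where $U,V\in\mathbb Q^{n\times r}$ have orthonormal columns. We consider two models, each with a rank parameter $k$.

- **Model A.** $L=M_1L_0M_2^*$. Here $L_0$ is any fixed matrix whose two singular vector matrices have squared row norms at most $\mu r/n$. The factors $M_1,M_2$ are independent uniform *monomial* matrices, that is, uniform permutation matrices whose ones are replaced by independent uniform unit quaternions. Put $k=\mu r$.
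- **Model B.** $U$ and $V$ are independent and uniformly distributed, and $\Sigma$ is any fixed positive diagonal matrix. This is the quaternion form of the random orthogonal model.[1] Put $k=r+\log n$.

Model A can also be read with $L_0$ fixed, for instance a pure quaternion color image. The rows and columns of the mosaic are then randomly permuted and rescaled.

Some assumption beyond incoherence is needed. If $F$ is periodic and some $F_{ij}\ne\mathbb Q$, there is a nonzero periodic matrix with entries in $F_{ij}^\perp$. It has bounded rank and coherence, and its data are zero.

Each pixel is placed in the observed set $\Omega$ with probability $\rho$, and each observed pixel is corrupted with probability $\gamma$. These choices are independent of each other and of $L$. A corrupted pixel receives an error $s_{ij}\in F_{ij}$, which may be any prescribed measurable function of $L_{ij}$. Let $S$ be the matrix of these errors. From $X=\mathcal P_\Omega\mathcal P_F(L+S)$, we solve
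$$\min_{\hat L,\hat S}\ \|\hat L\|_*+\lambda\|\hat S\|_1\quad\text{subject to}\quad \mathcal P_\Omega\mathcal P_F(\hat L+\hat S)=X. \tag{2}$$
If every $F_{ij}=\mathbb Q$, this is the program of Jia et al.[6]

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $F$ be any mosaic with gap $g>0$, and suppose that*
$$k\le \frac{c_0\,g^4\rho\,n}{(\log n)^6}. \tag{3}$$
*Then, with probability at least $1-n^{-10}$, the pair $(L,S)$ is the unique solution of (2) in each of these cases:*

*(a) Model A, with $\gamma=0$ and $\lambda>1$;*

*(b) Model B, with $\gamma\le1/4$ and $\lambda=c_1g^2/\sqrt{\rho n(\log n)^5}$.*

Rank-$r$ matrices have $4r(2n-r)$ real parameters, so $r$ cannot exceed a constant multiple of $\rho n$. For fixed $g$, condition (3) is thus optimal up to logarithmic factors. The next theorem shows that the gap is an obstruction for every method.

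**Theorem 2.** *Let $L$ follow either model, with any rank, and let $\mathcal D$ be a measurable map from the complete clean data $\mathcal P_FL$ to matrices.*

*(a) If $g=0$, then $\mathrm{Prob}(\mathcal D(\mathcal P_FL)=L)=0$ and $\mathbb E\|\mathcal D(\mathcal P_FL)-L\|_F^2\ge\frac12\|L\|_F^2$.*

*(b) If $g>0$ and $\mathbb E\|\mathcal D(\mathcal P_FL)-L\|_F^2\le\frac18\|L\|_F^2$, then the Lipschitz constant of $\mathcal D$ in the Frobenius norm is at least $1/(6\sqrt g)$.*

The proof is in Appendix A.2. Repeating a square tile does not change its gap, so Lemma 2 and the two theorems give a dichotomy.

**Corollary 1.** *Let $F$ be the periodic repetition of a fixed square tile. If the tile is commutative, no method recovers even rank one. Otherwise, the conclusions of Theorem 1 hold for $k\le c\rho n/(\log n)^6$, where $c>0$ depends only on the tile.*

The remaining subsections prove Theorem 1.

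### 3.1 | The sampling scheme

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$ that does not depend on $c_0,c_1$. "With high probability" means with failure probability at most $n^{-K}$, where any constant $K$ can be reached by enlarging the implied constants. We intersect only polynomially many such events. For small $c_0$, condition (3) forces $n$ to be large.

Put $\ell=\log n$. Let $\nu=k/n$ in Model A and $\nu=Ck/n$ in Model B. Then
$$|u_i|^2\le\nu,\qquad |v_j|^2\le\nu\qquad\text{for all }i,j. \tag{4}$$
In Model B, this holds with high probability by concentration on the sphere. All estimates below are asserted on the event (4). Define
$$\varepsilon=\sqrt{\nu\ell/\rho},\qquad\text{so that}\qquad \sqrt{\ell/(\rho n)}\le\varepsilon\lesssim\sqrt{c_0}\,g^2\ell^{-5/2}. \tag{5}$$

Give each pixel an independent label: *missing*, *corrupted*, *spare*, or *working*, with probabilities $1-\rho$, $\rho\gamma$, $\rho\gamma$, and $\tau=\rho(1-2\gamma)\ge\rho/2$. Spare and working pixels are observed and clean. Let $\Gamma$ be the set of working pixels. Let $\mathbb W$ be the space of matrices supported on $\Gamma$ whose $(i,j)$ entry lies in $F_{ij}$.

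Set $E_{ij}=s_{ij}/|s_{ij}|$ on corrupted pixels and $E_{ij}=-s_{ij}/|s_{ij}|$ on spare pixels. Set $E_{ij}=0$ elsewhere, and whenever $s_{ij}=0$. Given $U$ and $V$, the entries of $E$ are independent and centered.

### 3.2 | The dual certificate

Let $\mathbb T=\{AV^*+UB^*:A,B\in\mathbb Q^{n\times r}\}$, and define
$$\partial W=(WV,\ W^*U).$$
Two matrices have the same projection $\mathcal P_{\mathbb T}$ exactly when they have the same image under $\partial$. That image lies in the space
$$\mathbb B=\{(A,B):U^*A=B^*V\}$$
of *balanced pairs*. We use the norms
$$\|A\|_\nu=\max\{\|A\|,\ \nu^{-1/2}\max_i|a_i|\},\qquad \|(A,B)\|_\nu=\max\{\|A\|_\nu,\|B\|_\nu\}.$$

**Lemma 3.** *Suppose that $\partial\mathbb W=\mathbb B$, and that some $Y\in\lambda E+\mathbb W$ satisfies*
$$\mathcal P_{\mathbb T}Y=UV^*,\qquad\|\mathcal P_{\mathbb T^\perp}Y\|<1,\qquad\|\mathcal P_\Gamma Y\|_\infty<\lambda.$$
*Then $(L,S)$ is the unique solution of (2).*

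The proof is in Appendix A.3.

### 3.3 | The concentration estimates

**Lemma 4.** *Fix $U$ and $V$. Let $N$ have independent centered entries of modulus at most $h$. Suppose that the sum of $\mathbb E|N_{ij}|^2$ along each row and each column is at most $\sigma^2$. Then, with high probability,*
$$\|N\|+\|\partial N\|_\nu\lesssim\sigma\sqrt\ell+h\ell.$$
*In particular, if $A,B$ are fixed and $N=\tau^{-1}\mathcal P_\Gamma\Phi(AB^*)-\Phi(AB^*)$, the left side is $\lesssim\varepsilon\|A\|_\nu\|B\|_\nu$.*

For a set $J$, let $V_J$ be $V$ with the rows outside $J$ replaced by zero, and let $G_J=V_J^*V_J$. Define $U_I$ and $G_I$ in the same way. We call $V_J$ *shuffled* if its law is invariant under left multiplication by unitary monomial matrices acting on $J$.

For shuffled $V_J$, we always condition on its orbit under these matrices. This fixes $G_J$ and the set of row norms. Since $\mathbb E\,\theta^*x\theta=\mathrm{Re}\,x$ for a uniform unit quaternion $\theta$,
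$$\mathbb E\,v_j^*xv_j=\mathrm{Re}(x)\,G_J/|J|\qquad(j\in J,\ x\in\mathbb Q). \tag{6}$$

**Lemma 5.** *Let $V_J$ be shuffled. Fix $A\in\mathbb Q^{n\times r}$, $C_j\in\mathbb Q^{r\times r}$, and $x_j\in\mathbb Q$, with $\|A\|_\nu$, $\|C_j\|$, and $|x_j|$ at most one. Then, with high probability:*

*(a) $\|\mathcal A(AV_J^*)\|\lesssim1$;*

*(b) $\|\mathcal A(AV_J^*)V\|_\nu\lesssim\varepsilon$;*

*(c) the matrix with rows $v_jC_j$, $j\in J$, has $\|\cdot\|_\nu\lesssim1$;*

*(d) $\big\|\sum_{j\in J}C_j\big(v_j^*x_jv_j-\mathrm{Re}(x_j)G_J/|J|\big)\big\|\lesssim\varepsilon$.*

The alias of $UV^*$ need not be small. What we need is that its spectral norm stays below one.

**Lemma 6.** *With high probability, $\|\mathcal A(UV^*)\|\le1-g/2$.*

**Lemma 7.** *Let $m=\lceil10\log_2n\rceil$. The rows and the columns can each be partitioned into $2m$ blocks, of size at least $n/(4m)$, so that*
$$\big\|[R_{ij}]_{i\in I,\,j\in J}\big\|\le(1-g/2)\sqrt{|I||J|} \tag{7}$$
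*for all row blocks $I$ and column blocks $J$. For these fixed partitions, with high probability, all eigenvalues of every $G_I$ and $G_J$ are at least $1/(8m)$.*

Lemmas 4–7 are proved in Appendix A.4.

### 3.4 | The key steps

Fix the partitions in Lemma 7. Generate $(U,V)$ from a preliminary copy by multiplying its blocks on the left by independent random matrices. These are uniform monomial matrices in Model A and uniform unitary matrices in Model B, so the law of $(U,V)$ is unchanged. In the next two propositions, we condition on a preliminary copy satisfying Lemma 7. The Gram matrices are then fixed, and the blocks are independent and shuffled.

Let $I_0$ and $J_0$ be unions of blocks. A balanced pair $(A,B)$ is *adapted to* $(I_0,J_0)$ if two conditions hold:

- the nonzero rows of $A$ and $B$ lie in $I_0$ and $J_0$, respectively;
- the pair is a function of $U_{I_0}$, $V_{J_0}$, and the labels in $I_0\times J_0$.

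The first step reduces an adapted residual by using one new row block and one new column block.

**Proposition 1.** *Let $(A,B)$ be adapted to $(I_0,J_0)$, with $\|(A,B)\|_\nu\le1$. Let $I$ and $J$ be blocks outside $I_0$ and $J_0$. There is $W\in\mathbb W$ such that $(A,B)-\partial W$ is adapted to $(I_0\cup I,J_0\cup J)$ and, with high probability, $\|(A,B)-\partial W\|_\nu\le1/2$ and*
$$\|W\|\lesssim\frac{m^2}{g},\qquad\text{and in Model B,}\qquad\|W\|_\infty\lesssim\frac{m^2}{g}\frac{\varepsilon}{\sqrt{\rho n}}. \tag{8}$$

The initial residual depends on all rows and columns, so no block is new to it. We therefore group the row blocks into two halves of $m$ blocks, and likewise the column blocks. This divides the pixels into four *quadrants*. The second step removes the residual of each quadrant by using the two opposite halves.

**Proposition 2.** *With high probability, $\partial\mathbb W=\mathbb B$. If $(A,B)$ is adapted to a quadrant and $\|(A,B)\|_\nu\le1$, then, with high probability, some $W\in\mathbb W$ satisfies $\partial W=(A,B)$ and (8).*

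These propositions are proved in Appendices A.5 and A.6. The last step assembles the certificate.

*Proof of Theorem 1.* By (1), we can write
$$Y_0:=\tau^{-1}\mathcal P_\Gamma\Phi(UV^*)+\lambda E=UV^*+\mathcal A(UV^*)+N,$$
where $N$ has independent centered entries given $U,V$. Put $\kappa=\varepsilon$ in case (a), where $E=0$, and $\kappa=\varepsilon+\lambda\sqrt{\rho n\ell}$ in case (b). By (5),
$$\kappa m^2/g\lesssim(\sqrt{c_0}+c_1)\,g.$$

We apply Lemma 4 to the two parts of $N$. For $\lambda E$, we take $h=\lambda$ and $\sigma^2=\lambda^2\rho n$, and use $\ell\le\rho n$. This gives $\|N\|\lesssim\kappa$.

Let $Z$ be the restriction of $\mathcal A(UV^*)+N$ to one quadrant. Then $\partial Z$ is adapted to that quadrant. Lemmas 4 and 5(b), applied without the conditioning on the preliminary copy, give $\|\partial Z\|_\nu\lesssim\kappa$. Applying Proposition 2 to the four normalized pairs and adding, we obtain $W\in\mathbb W$ with
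$$\partial W=\partial\big(\mathcal A(UV^*)+N\big),\qquad\|W\|\lesssim\kappa m^2/g.$$

Set $Y=Y_0-W$. Then $Y\in\lambda E+\mathbb W$ and $\mathcal P_{\mathbb T}Y=UV^*$. For small $c_0$ and $c_1$, Lemma 6 gives
$$\|\mathcal P_{\mathbb T^\perp}Y\|\le\|\mathcal A(UV^*)\|+\|N\|+\|W\|\le1-g/2+C(\sqrt{c_0}+c_1)g<1.$$

In case (a), it follows that $\|Y\|_\infty\le\|Y\|=1<\lambda$. In case (b), given $U$, the vector $Vu_i^*$ is uniform on a sphere of radius $|u_i|$. Hence $\|UV^*\|_\infty\lesssim\sqrt{\nu\ell/n}$ with high probability. Together with (8), this yields
$$\|\mathcal P_\Gamma Y\|_\infty\lesssim\Big(1+\frac{\kappa m^2}{g}\Big)\frac{\varepsilon}{\sqrt{\rho n}}\lesssim\frac{\sqrt{c_0}}{c_1}\lambda.$$
We choose $c_0$ after $c_1$, so small that $\|\mathcal P_\Gamma Y\|_\infty<\lambda$. Lemma 3 completes the proof. □

## 4 | EXAMPLES

### 4.1 | Color filter arrays

Suppose that each $F_{ij}$ is $\mathbb Re_1$, $\mathbb Re_2$, or $\mathbb Re_3$, so the real part is never observed. The matrix $O(e_c)$ is diagonal, with $+1$ in position $c$ and $-1$ in the other two. After reordering, $R$ is the direct sum of three sign matrices $H_c$, where $(H_c)_{ij}=+1$ exactly when pixel $(i,j)$ records color $c$. Therefore,
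$$g=1-\max_c\|H_c\|/n.$$
Since $\|H_c\|_F=n$, the gap vanishes exactly when some $H_c$ has rank one. This means that some color occupies a generalized checkerboard $(I\times J)\cup(I^c\times J^c)$.

The green pixels of the Bayer array form a checkerboard, so its gap is zero. In fact, every $2\times2$ tile of lines is commutative: we can rescale three of the lines to $\mathbb R$ and conjugate the fourth into $\mathbb R+\mathbb R\mathbf i$. The resulting impossibility concerns Models A and B, which contain no smoothness assumption.

In the *diagonal stripe* array, pixel $(i,j)$ records the color $c\equiv i+j\pmod 3$. The sign matrices of its tile have singular values $2,2,1$. Thus $g=1/3$ when $3$ divides $n$.

### 4.2 | Lost channels

The sum of $O(f)$ over an orthonormal basis of $\mathbb Q$ is zero. Hence $\dim F_{ij}\ge3$ implies $\|R_{ij}\|\le1/3$. Every fixed pattern that deletes at most one of the four components of each pixel therefore has $g\ge2/3$. In particular, Theorem 1 restores a component that is missing everywhere.

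### 4.3 | The comparison

The channel-wise, unfolding, and Tucker models all describe a color image by the ranks of its channels or unfoldings. On the diagonal stripe array, where Theorem 1 applies, these ranks do not identify the image.

**Proposition 3.** *Let $L$ follow Model B with $4r\le n$, and let $\mathcal X$ be the $n\times n\times3$ tensor of its imaginary parts. Almost surely, there is a tensor $\mathcal X'\ne\mathcal X$ with the same diagonal stripe data, such that no channel or unfolding of $\mathcal X'$ has larger rank than that of $\mathcal X$.*

*Proof.* Write $A=U\Sigma$, so that $\mathcal X_{ijc}=\langle e_c,a_iv_j^*\rangle$. The three real bilinear forms $(a,v)\mapsto\langle e_c,av^*\rangle$ on $\mathbb Q^r=\mathbb R^{4r}$ are nondegenerate and linearly independent. Almost surely, the rows of $A$ and the rows of $V$ each span $\mathbb R^{4r}$. Thus every channel of $\mathcal X$ has rank $4r$, and its unfoldings have ranks $4r,4r,3$.

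Let $w$ be a nonreal quaternion with $w^3=1$, and put
$$\mathcal X'_{ijc}=\langle e_c,a_iw^{c-i-j}v_j^*\rangle=\big\langle e_c,(a_iw^{-i})\,w^c\,(v_jw^j)^*\big\rangle.$$
This agrees with $\mathcal X_{ijc}$ when $c\equiv i+j$, and almost surely differs from it otherwise. It is real bilinear in the vectors $a_iw^{-i}$ and $v_jw^j$ of $\mathbb R^{4r}$, which do not depend on $c$. The rank bounds follow. □

## 5 | CONCLUSION

We have shown that one spectral gap governs QMC from a deterministic mosaic. For a periodic mosaic, either the convex program recovers almost the largest possible rank, or no method recovers rank one. The first alternative holds exactly when the mosaic is noncommutative. This gives a precise sense in which the quaternion model uses one channel to restore another.

We do not claim that the powers of $g$ and $\log n$ in (3) are optimal. Corruptions have been treated only in Model B. It also remains open to find an explicit criterion for pure quaternion images on a fixed color array without random rescaling.

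## APPENDIX

### A.1 | Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Every quaternion satisfies $4\,\mathrm{Re}\,x=x+\sum_\beta e_\beta xe_\beta^*$. For a unit quaternion $f$, take $x=f^*z$ and multiply on the left by $f$. This gives
$$4f\langle f,z\rangle=z+\sum_\beta(fe_\beta f^*)\,z\,e_\beta^*.$$
Averaging over an orthonormal basis of $F_{ij}$ proves (1). □

*Proof of Lemma 2.* Let $(\phi_i)$ and $(\psi_j)$, with entries in $\mathbb R^3$, be leading singular vectors of $R$, scaled so that $\mathrm{avg}\,|\phi_i|^2=\mathrm{avg}\,|\psi_j|^2=1$. Then $\mathrm{avg}\,\phi_i^TR_{ij}\psi_j=1-g$, and so
$$\mathrm{avg}\,|\phi_i-f\psi_jf^*|^2=2g.$$
Put $p_i=\phi_i/|\phi_i|$ and $q_j=\psi_j/|\psi_j|$, choosing any unit vector where the denominator vanishes. Since $1-g\le\mathrm{avg}\,|\phi_i|\cdot\mathrm{avg}\,|\psi_j|\le\mathrm{avg}\,|\phi_i|$, we have
$$\mathrm{avg}\,|p_i-\phi_i|^2=2-2\,\mathrm{avg}\,|\phi_i|\le2g.$$
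The same holds for $q_j$. The triangle inequality gives the bound $(3\sqrt{2g})^2=18g$.

If $g=0$, it follows that $p_if=fq_j$ for all $f\in F_{ij}$. Choose unit quaternions with $x_ip_ix_i^*=y_j^*q_jy_j=\mathbf i$. Then $x_ify_j$ commutes with $\mathbf i$, so $F$ is commutative. Conversely, if $F$ is commutative, then $p_i=x_i^*\mathbf ix_i$ and $q_j=y_j\mathbf iy_j^*$ satisfy $R_{ij}q_j=p_i$. Hence $\|R\|=n$. □

### A.2 | Proof of Theorem 2

Take $p_i,q_j$ from Lemma 2, and put $L'_{ij}=p_iL_{ij}q_j^*$. In both models, $L'$ has the same law as $L$, and $\|L\|_F$ is not random. Each entry $L_{ij}$ has a rotation-invariant law, with $\mathbb E|L_{ij}|^2=\|L\|_F^2/n^2$.

The isometry $z\mapsto p_izq_j^*$ has trace $4\,\mathrm{Re}(p_i)\mathrm{Re}(q_j)=0$. For a unit quaternion $f$, we also have
$$\langle f,L'_{ij}-L_{ij}\rangle=\langle p_i^*fq_j-f,L_{ij}\rangle,\qquad|p_i^*fq_j-f|=|p_i-fq_jf^*|.$$
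Consequently,
$$\mathbb E\|L'-L\|_F^2=2\|L\|_F^2,\qquad\mathbb E\|\mathcal P_F(L'-L)\|_F^2\le18g\|L\|_F^2.$$

For (b), let $K$ be the Lipschitz constant. The triangle inequality in mean square gives $\sqrt2\le2/\sqrt8+K\sqrt{18g}$, which is the claim.

For (a), the matrices $L$ and $L'$ have the same data. The mean squared error is therefore at least $\frac14\mathbb E\|L'-L\|_F^2=\frac12\|L\|_F^2$. Moreover, all the matrices
$$L^{(t)}=[\exp(tp_i)L_{ij}\exp(-tq_j)]$$
have the same law and the same data. The map $z\mapsto\exp(tp_i)z\exp(-tq_j)$ fixes one plane and rotates its orthogonal complement through the angle $2t$. Almost surely, some entry of $L$ lies outside its fixed plane, so the matrices $L^{(t)}$, $0\le t<\pi$, are distinct. The events $\mathcal D(\mathcal P_FL)=L^{(t)}$ are then almost surely disjoint and equally likely. Each has probability zero. □

### A.3 | Proof of Lemma 3

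For $\hat L=L+H$, the unique best choice of $\hat S$ is $S-\mathcal P_\Omega\mathcal P_FH$. The subgradient formula for the quaternion nuclear norm (Lemma 3 in the work of Jia et al.[6]) gives
$$\|L+H\|_*\ge\|L\|_*+\langle UV^*,H\rangle+\|\mathcal P_{\mathbb T^\perp}H\|_*.$$
Entry by entry, we have
$$\lambda\|\hat S\|_1\ge\lambda\|S\|_1-\langle Y,H\rangle+\sum_{(i,j)\in\Gamma}(\lambda-|Y_{ij}|)\,|(\mathcal P_FH)_{ij}|.$$
The objective thus increases by at least the last sum plus $(1-\|\mathcal P_{\mathbb T^\perp}Y\|)\|\mathcal P_{\mathbb T^\perp}H\|_*$.

If it does not increase, then $H\in\mathbb T$ and $H\perp\mathbb W$. Choose $W\in\mathbb W$ with $\partial W=\partial H$. Then $\|H\|_F^2=\langle W,H\rangle=0$. □

### A.4 | Proof of Lemmas 4, 5, 6, and 7

We use two published inequalities for real symmetric $d\times d$ matrices.

The first is Theorem 1.4 in the work of Tropp.[18] If the $X_j$ are independent and centered, with $\|X_j\|\le h$ and $\|\sum\mathbb EX_j^2\|\le\sigma^2$, then
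$$\mathrm{Prob}\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2d\exp\Big(\frac{-t^2/2}{\sigma^2+ht/3}\Big). \tag{A1}$$

The second is Corollary 10.3 in the work of Mackey et al.[19] Let $(A_{jl})$ be a fixed $s\times s$ array with sum zero, $\|A_{jl}\|\le h$, and $s^{-1}\|\sum A_{jl}^2\|\le\sigma^2$. For a uniform permutation $\pi$,
$$\mathrm{Prob}\Big(\Big\|\sum_jA_{j\pi(j)}\Big\|\ge t\Big)\le2d\exp\Big(\frac{-t^2}{12\sigma^2+4\sqrt2\,ht}\Big). \tag{A2}$$

The real $4\times4$ representation of quaternions preserves products, adjoints, and spectral norms. Together with symmetric dilation, it extends both inequalities to rectangular quaternion matrices. All dimensions below are polynomial in $n$.

**Proposition 4.** *Let $\pi$ be a uniform permutation of $\{1,\dots,s\}$, and let $\theta_1,\dots,\theta_s$ be independent of each other and of $\pi$. Let $X_j=X_{j\pi(j)}(\theta_{\pi(j)})$, where the matrix functions $X_{jl}$ have norm at most $h$. Suppose that $\|\sum\mathbb EX_jX_j^*\|$ and $\|\sum\mathbb EX_j^*X_j\|$ are at most $\sigma^2$. Then, with high probability,*
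$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|\lesssim\sigma\sqrt\ell+h\ell.$$
*For positive semidefinite summands, one may take $\sigma^2=h\|\sum\mathbb EX_j\|$.*

*Proof.* We may assume that the matrices are real symmetric. Put
$$A_{jl}=X_{jl}(\theta_l),\qquad\bar A_l=s^{-1}\sum_jA_{jl},\qquad S_l=s^{-1}\sum_jA_{jl}^2.$$
The pairs $(\bar A_l,S_l)$ are independent, with $\bar A_l^2\preceq S_l$, $\|S_l\|\le h^2$, and $\|\sum\mathbb ES_l\|\le\sigma^2$. By (A1), the sum $\sum\bar A_l$ is within $C(\sigma\sqrt\ell+h\ell)$ of its mean, and $\|\sum S_l\|\lesssim\sigma^2+h^2\ell$.

Now condition on the $\theta_l$. The conditional mean of $\sum X_j$ is $\sum\bar A_l$. Subtracting the average of the array from every $A_{jl}$ at most doubles the norm bound and decreases $\sum A_{jl}^2$. Inequality (A2) completes the proof. □

*Proof of Lemma 4.* Write $N$ as the sum of its entries. Then (A1) bounds $\|N\|$, and hence $\|NV\|$ and $\|N^*U\|$. Row $i$ of $NV$ is $\sum_jN_{ij}v_j$. Its summands have norm at most $h\sqrt\nu$ and total variance at most $\sigma^2\nu$, so (A1) bounds this row too. The rows of $N^*U$ are treated in the same way.

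For the last assertion, let $\|A\|_\nu,\|B\|_\nu\le1$. Then $|\Phi(AB^*)_{ij}|\le4|a_ib_j^*|\le4\nu$, and all rows and columns of $\Phi(AB^*)$ have squared norm at most $16\nu$. Thus $h$ and $\sigma^2$ are both $\lesssim\nu/\rho$. □

*Proof of Lemma 5.* Each part applies Proposition 4, using $\sqrt{\nu\ell}\le\varepsilon\le1$. Put
$$D_j^\beta=\mathrm{diag}(d_{1j}^\beta,\dots,d_{nj}^\beta),\qquad z_j^\beta=D_j^\beta Av_j^*.$$
Column $j\in J$ of $\mathcal A(AV_J^*)$ is $\sum_\beta z_j^\beta e_\beta^*$. We treat each $\beta$ separately and write $z_j=z_j^\beta$.

(a) We have $|z_j|^2\le\nu$, and $\|\sum\mathbb Ez_jz_j^*\|\le1$ by (6). Hence $\|\sum z_jz_j^*\|\lesssim1$.

(b) The summands $X_j=z_je_\beta^*v_j$ are centered by (6) and have norm at most $\nu$. They satisfy $X_jX_j^*\preceq\nu z_jz_j^*$ and $X_j^*X_j\preceq\nu v_j^*v_j$, so $\sigma^2\le\nu$. This gives the spectral bound. Row $i$ of $X_j$ has norm at most $\sqrt\nu\,|a_iv_j^*|\le\nu^{3/2}$, and the squares of these norms sum to at most $\nu^2$. This gives the row bound.

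(c) The row bound is immediate. The matrices $C_j^*v_j^*v_jC_j$ are positive semidefinite with norm at most $\nu$, and their expected sum has norm at most one.

(d) The summands $X_j=C_jv_j^*x_jv_j$ have norm at most $\nu$, and (6) gives their means. They satisfy $X_jX_j^*\preceq\nu C_jv_j^*v_jC_j^*$ and $X_j^*X_j\preceq\nu v_j^*v_j$. Again $\sigma^2\le\nu$. □

*Proof of Lemma 6.* Form the $n\times3nr$ matrix $H=n^{-1/2}[D_j^\beta U]_{j,\beta}$ by placing the blocks side by side. Its $i$th row $h_i$ is a function of $i$ and $u_i$, and $|h_i|^2\le3\nu$. By (6), the block of $\mathbb EH^*H$ indexed by $(j,\beta)$ and $(j',\beta')$ is
$$n^{-2}\sum_i\langle d_{ij}^\beta,d_{ij'}^{\beta'}\rangle\,I_r.$$
Thus $\mathbb EH^*H=n^{-2}R^TR\otimes I_r$, which has norm $(1-g)^2$. Proposition 4, applied to $\sum h_i^*h_i$, gives $\|H\|^2\le(1-g)^2+C\varepsilon$.

Now condition on $U$. Column $j$ of $\mathcal A(UV^*)$ is $z_j=\sum_\beta D_j^\beta Uv_j^*e_\beta^*$, and $|z_j|^2\le9\nu$. Since $\mathrm{Re}(e_\beta^*e_{\beta'})=\delta_{\beta\beta'}$, equation (6) gives $\sum_j\mathbb Ez_jz_j^*=HH^*$. A second application of Proposition 4 yields
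$$\|\mathcal A(UV^*)\|^2\le(1-g)^2+C\varepsilon\le(1-g)^2+g/4\le(1-g/2)^2.\qquad\square$$

*Proof of Lemma 7.* Choose two independent uniform partitions with block sizes as equal as possible. Let $R_{i\cdot}$ be block row $i$ of $R$. The matrices $R_{i\cdot}^TR_{i\cdot}/(|I|n)$, $i\in I$, have norm at most $1/|I|$ and expected sum $R^TR/n^2$. Proposition 4 gives
$$\|R_{I\cdot}\|^2/(|I|n)\le(1-g)^2+C\sqrt{m\ell/n}.$$
Repeating the argument for the block columns of $R_{I\cdot}$ gives the same form of bound for $\|R_{IJ}\|^2/(|I||J|)$. By (5), the error term is at most $g/4$. Hence some pair of partitions satisfies (7).

For fixed $I$, Proposition 4 also shows that $G_I=\sum_{i\in I}u_i^*u_i$ is within $C\varepsilon\le1/(8m)$ of its mean $(|I|/n)I_r$. The same holds for $G_J$. □

### A.5 | Proof of Proposition 1

Condition on $U_{I_0}$, $V_{J_0}$, and the labels in $I_0\times J_0$. Then $A$, $B$, and $\Xi:=U^*A=B^*V$ are fixed, and $\|\Xi\|\le1$. All estimates in this proof hold with high probability.

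#### A.5.1 | The effect of one new block

Put $\check U=U_IG_I^{-1}$ and $\check V=V_JG_J^{-1}$. Then $\check U^*U=\check V^*V=I_r$. Both matrices have $\|\cdot\|\le\sqrt{8m}$ and $\|\cdot\|_\nu\le8m$.

If $H\in\mathbb Q^{n\times r}$ is independent of $V_J$, then Lemma 5(a,b), applied to $HG_J^{-1}$, gives
$$\|\Phi(H\check V^*)\|\lesssim m\|H\|_\nu,\qquad\|\Phi(H\check V^*)V-H\|_\nu\lesssim m\varepsilon\|H\|_\nu. \tag{A3}$$

A *field on $J$* is a family $Q=(Q_j^\beta)$ of $r\times r$ matrices, indexed by $j\in J$ and $\beta=1,2,3$. Its norm $\|Q\|$ is the largest of their spectral norms. Let $\Lambda_JQ$ be the matrix with rows $\sum_\beta e_\beta\check v_jQ_j^\beta$ for $j\in J$, and zero rows elsewhere. If $Q$ is independent of $V_J$, Lemma 5(c) gives
$$\|\Lambda_JQ\|_\nu\lesssim m\|Q\|. \tag{A4}$$
Fields on $I$ and the map $\Lambda_I$ are defined in the same way.

For any $H$, define a field on $J$ by $\mathcal C(H)_j^\beta=H^*(D_j^\beta)^*U$. It satisfies $\|\mathcal C(H)\|\le\|H\|$. Equation (1) gives the exact identity
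$$\Phi(H\check V^*)^*U=\check VH^*U+\Lambda_J\mathcal C(H). \tag{A5}$$

Let $P$ be a fixed field on $I$. Then
$$\mathcal C(\Lambda_IP)_j^\beta=\sum_{i\in I}\sum_\alpha(P_i^\alpha)^*G_I^{-1}\,u_i^*\,e_\alpha^*(d_{ij}^\beta)^*\,u_i,$$
and the real part of $e_\alpha^*(d_{ij}^\beta)^*$ is $-R_{ij}^{\alpha\beta}$. The matrix $(\Lambda_IP)^*U$ has the same form, with the pure quaternion $e_\alpha^*$ in the middle. Lemma 5(d) therefore gives
$$\|(\Lambda_IP)^*U\|+\|\mathcal C(\Lambda_IP)+\mathcal KP\|\lesssim m\varepsilon\|P\|,\qquad(\mathcal KP)_j^\beta:=\frac1{|I|}\sum_{i\in I}\sum_\alpha R_{ij}^{\alpha\beta}(P_i^\alpha)^*. \tag{A6}$$
We write $\mathcal C'$ and $\mathcal K'$ for the corresponding maps with rows and columns exchanged.

#### A.5.2 | Cancellation of the aliases

We choose fields $P$ on $I$ and $Q$ on $J$ that solve
$$P-\mathcal K'Q=-\mathcal C'(B),\qquad Q-\mathcal KP=-\mathcal C(A). \tag{A7}$$
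The right sides are fixed by the conditioning and have norm at most one.

In the unknowns $P_i^\alpha$ and $(Q_j^\beta)^*$, this system has the real coefficient matrix $\mathrm{Id}-K$, where
$$K(x,y)=\big(R_{IJ}y/|J|,\ R_{IJ}^Tx/|I|\big).$$
Use the norm $\|(x,y)\|_2^2=|x|^2/|I|+|y|^2/|J|$. By (7), $K$ has operator norm at most $1-g/2$. In addition, $\|Kz\|_\infty\le\|z\|_2\le\sqrt6\,\|z\|_\infty$. The identity
$$(\mathrm{Id}-K)^{-1}=\mathrm{Id}+K(\mathrm{Id}-K)^{-1}$$
shows that the absolute row sums of the inverse are at most $1+2\sqrt6/g\le6/g$. Hence (A7) has a solution that is independent of $U_I$ and $V_J$, with $\|P\|,\|Q\|\le6/g$.

Define
$$Z=\Phi\Big((A+\Lambda_IP)\check V^*+\check U(B+\Lambda_JQ)^*-\check U\Xi\check V^*\Big),\qquad W=\tau^{-1}\mathcal P_\Gamma Z.$$
The factors $A+\Lambda_IP$ and $\check U\Xi$ are independent of $V_J$. The factors $B+\Lambda_JQ$ and $\check V\Xi^*$ are independent of $U_I$. By (A4), all four have $\|\cdot\|_\nu\lesssim m/g$. Thus (A3) gives $\|Z\|\lesssim m^2/g$.

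Write $\approx$ for equality up to an error $\lesssim m^2\varepsilon/g$ in $\|\cdot\|_\nu$. We compute $Z^*U$ term by term. For the first term, we use (A5) and (A6). The error field in (A6) is independent of $V_J$, so (A4) applies to it. For the other two terms, we use the row version of (A3). We obtain
$$Z^*U\approx\big[\check V\Xi^*+\Lambda_J(\mathcal C(A)-\mathcal KP)\big]+\big[B+\Lambda_JQ\big]-\check V\Xi^*=B,$$
where the last equality is (A7). By symmetry, $ZV\approx A$.

#### A.5.3 | Sampling and the entrywise bound

The matrix $Z$ vanishes on $I_0\times J_0$, so it is independent of the labels on its support. Lemma 4 gives
$$\|W-Z\|+\|\partial(W-Z)\|_\nu\lesssim m^2\varepsilon/g.$$
By (5), for small $c_0$, we conclude that $\|(A,B)-\partial W\|_\nu\le1/2$ and $\|W\|\lesssim m^2/g$. The construction involves only the rows, columns, and labels of $(I_0\cup I)\times(J_0\cup J)$, so the new pair is adapted as claimed.

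In Model B, let $a$ be a row vector independent of $V_J$. Then $\check Va^*$ is uniform on a sphere in $\mathbb Q^{|J|}$ of radius at most $\sqrt{8m}\,|a|$. Its entries are therefore $\lesssim m|a|\sqrt{\ell/n}$. We apply this bound and its row version to the three terms of $Z$, with $|a|\lesssim(m/g)\sqrt\nu$. This gives $\|Z\|_\infty\lesssim(m^2/g)\sqrt{\nu\ell/n}$. Division by $\tau\ge\rho/2$ proves the second bound in (8). □

### A.6 | Proof of Proposition 2

Let $(A,B)$ be adapted to a quadrant, with $\|(A,B)\|_\nu\le1$. The opposite halves contain $m$ row blocks and $m$ column blocks. Apply Proposition 1 successively to the normalized residuals, using a new pair of blocks each time. Summing the geometric series, we obtain $W\in\mathbb W$ that satisfies (8) and
$$\|(A,B)-\partial W\|_\nu\le2^{-m}\le n^{-10}. \tag{A8}$$

It remains to remove this error. For pairs $x$, we have $\|x\|_\nu\le\sqrt n\,\|x\|_F$ and $\|x\|_F\le\sqrt{2n}\,\|x\|_\nu$. Also, $m^2/g\lesssim n$ by (5).

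The balanced pairs supported on the two halves of a given quadrant form a real space of dimension at most $8n^2$. This space depends only on those halves of $U$ and $V$, so it has an adapted orthonormal basis. Apply the construction leading to (A8) to each basis element, and extend linearly. With high probability, this gives a linear map $\mathcal S$ into $\mathbb W$ such that
$$\|\partial\mathcal Sx-x\|_F\lesssim n^{-8}\|x\|_F,\qquad\|\mathcal Sx\|_F\lesssim n^3\|x\|_F. \tag{A9}$$

Now take any $(A,B)\in\mathbb B$, with $\Xi=U^*A$. Split $A=A_1+A_2$ and $B=B_1+B_2$ by halves. Define $\check U$ and $\check V$ as in Appendix A.5.1, but from the first halves. Their spectral norms are at most $\sqrt8$. Then
$$(A,B)=\sum_{s=1}^2(A_s,\ \check VA_s^*U)+\sum_{t=1}^2(\check UB_t^*V,\ B_t)-(\check U\Xi,\ \check V\Xi^*).$$
Each of the five terms is balanced, is supported on the halves of one quadrant, and has Frobenius norm $\lesssim\|(A,B)\|_F$.

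Combining the four maps, we obtain a linear map satisfying (A9) on all of $\mathbb B$. Thus $\partial\mathcal S$ is invertible, and $\partial:\mathbb W\to\mathbb B$ has a right inverse of norm $\lesssim n^3$. Applying it to the error in (A8) changes $W$ by $O(n^{-6})$ in the Frobenius norm. Since $\varepsilon/\sqrt{\rho n}\ge1/n$, the bounds (8) are preserved. □
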